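# Complete Conditional Stein Discrepancies Certify Random-Scan, but Not Systematic-Scan, Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler with inexact updates can be checked by computing a kernelized complete conditional Stein discrepancy (KCC-SD) from its own conditional draws. We ask whether a small value means that the sampler is nearly unbiased. In high dimension $d$, the answer depends on the order of the updates. For systematic scan, we construct a target with condition number arbitrarily close to one and a sampler whose updates have Wasserstein error $O(d^{-1/2})$. Its KCC-SD is exponentially small in $d$, yet its Wasserstein bias has order $\sqrt d$. For random scan, we prove that update errors of size $(\log d)^{-7}$ give bias $o(\sqrt d)$ on every well-conditioned log-concave target, with no weak-dependence assumption. It follows that, under a moment condition, a two-draw KCC-SD certifies random-scan samplers.

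## 1 Introduction

Gibbs samplers are often run with approximate updates, obtained from a grid, an inner Markov chain or a learned model. Singhal, Han, Lahlou and Ranganath (2019) introduced KCC-SD, which compares two distributions through their complete conditionals. They also proposed it as a diagnostic for Gibbs samplers, with the sampler itself supplying the auxiliary conditional draws. Such a diagnostic should have two properties.

1. **Computability.** It needs only the sampler and the score of the target.
2. **Soundness.** A small value implies that the long-run law of the sampler is close to the target.

The first holds by construction. The second does not follow from their theorem that KCC-SD separates distributions. Approximate update rules are usually incompatible with one another, so they are not the complete conditionals of the law that the sampler produces. The diagnostic therefore inspects the updates, and through a smooth kernel it inspects them only in a weak metric. Soundness requires that the chain not amplify errors which are small in that metric.

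We show that, for strongly log-concave targets, this depends on the scan order.

- Under systematic scan, errors of size $O(d^{-1/2})$ can bias a constant fraction of the coordinates by a constant amount within one sweep (Theorem 1). The exponent $1/2$ is sharp over a bounded number of sweeps (Proposition 1).
- Under random scan, errors of size $(\log d)^{-7}$ give vanishing bias per coordinate (Theorem 2). This yields a KCC-SD certificate (Corollary 1).

Against worst-case errors, then, $O(\log\log d)$ accurate bits per update suffice for random scan, while $\frac12\log_2 d-O(1)$ bits do not suffice for systematic scan.

**Related Work.** Roberts, Rosenthal and Schwartz (1998) studied the effect of round-off on Markov chains. Dinh, Rundell and Buzzard (2017) analysed the griddy Gibbs sampler of Ritter and Tanner (1992). General Wasserstein perturbation bounds (Rudolf and Schweizer, 2018; Durmus and Eberle, 2021) start from a Wasserstein convergence estimate for one of the two chains. For the Gibbs sampler, Marton (2004) proved such an estimate under a Dobrushin-type condition. Our targets need not satisfy that condition.

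The closest result is Theorem 3.2 of Lin, Smith and Zhao (2026). It bounds the bias of a random-scan sampler by the Kullback–Leibler (KL) errors of its updates, given an entropy factorization of the target. Ascolani, Lavenant and Zanella (2024) proved that factorization for strongly log-concave targets. However, KL errors are infinite for rounded or grid-based updates, and smooth-kernel Stein discrepancies do not control them. Theorem 2 builds on both papers and needs only Wasserstein errors.

Scan order is known to affect mixing times (He et al., 2016) and the limit law under incompatible conditionals (Chen and Ip, 2015). Our separation concerns how accurate the updates must be. Gorham and Mackey (2017) showed that kernel Stein discrepancies can miss mass escaping to infinity. The failure in Theorem 1 is different, since it occurs for an ergodic chain with Gaussian tails.

## 2 Complete Conditional Stein Discrepancies

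Let $\mathcal P_\kappa$ be the set of densities $p=e^{-V}$ on $\mathbb R^d$ with $V\in C^2$ and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. Write $p_j(\cdot\mid x)$ for the law of coordinate $j$ given $x_{-j}$. The distance from $p$ to a point mass at its mode is of order $\sqrt d$ in $W_2$, so a bias is small when it is $o(\sqrt d)$. Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise.

**Samplers.** A sampler is a family of update laws $r_j(\cdot\mid x)$ on $\mathbb R$. Step $t$ replaces coordinate $J_t$ of the current state $x$ by a draw from $r_{J_t}(\cdot\mid x)$. In *random scan* the $J_t$ are independent and uniform. In *systematic scan* they cycle through $1,\dots,d$, and one cycle is a *sweep*. The law after $t$ steps is $q_t$.

**Statistics.** Let $k(u,v)=\int e^{i\omega(u-v)}\hat k(\omega)\,d\omega$ be one of two kernels: the RBF kernel $e^{-(u-v)^2/2}$ used by Singhal et al., or the Matérn kernel with $\hat k(\omega)\propto(1+\omega^2)^{-3}$. In its reproducing kernel Hilbert space (RKHS), put
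$$\psi_j(x)=\partial_{x_j}k(x_j,\cdot)-\partial_jV(x)\,k(x_j,\cdot),\qquad \mu_j(x)=\int\psi_j(u,x_{-j})\,r_j(du\mid x).$$
Then $\|\mu_j(x)\|$ is the univariate kernel Stein discrepancy of $r_j(\cdot\mid x)$ from $p_j(\cdot\mid x)$. Define
$$S_1(q)=\sum_j\mathbb E_q\langle\psi_j,\mu_j\rangle,\qquad S_2(q)=\sum_j\mathbb E_q\|\mu_j\|^2 .$$

The statistic $S_1$ evaluates the Stein kernel at the current coordinate and one auxiliary draw. It is the approximate KCC-SD of Singhal et al. The statistic $S_2$ uses two independent auxiliary draws. Both equal KCC-SD when the $r_j$ are the complete conditionals of $q$.

If the updates are exact, then $\mu_j=0$ and both statistics vanish for every $q$. They therefore cannot measure burn-in, and we study whether they measure bias.

## 3 Scan Order and Soundness

**Systematic scan defeats the diagnostic.**

**Theorem 1 (Systematic scan).** *Fix $\kappa>1$. For all large $d$ there are a smooth $p\in\mathcal P_\kappa$ and a sampler with the following properties.*

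*(a) For all $j$ and $x$,*
$$W_2\big(r_j(\cdot\mid x),p_j(\cdot\mid x)\big)\le Cd^{-1/2},\qquad \int\partial_jV(u,x_{-j})^4\,r_j(du\mid x)\le C.$$
*Moreover, $\|\mu_j(x)\|\le Ce^{-d/3}$ for the RBF kernel and $\|\mu_j(x)\|\le C/d$ for the Matérn kernel.*

*(b) A sweep has a unique invariant law. Let $q$ be this law, or let $q=q_t$ under systematic scan for any $t\ge d$ and any initial law. Then*
$$W_2(q,p)\ge W_1(q,p)\ge c\sqrt d,$$
*although $|S_1(q)|+S_2(q)\le e^{-d/4}$ for the RBF kernel and $S_2(q)\le C/d$ for the Matérn kernel.*

The proof is in Appendix B. Most coordinates are drawn on one of two interlaced grids, and the choice of grids stores a codeword for the signs of the remaining coordinates. The potential compares this record with the current signs, which tells it how far the sweep has progressed. It then tilts the conditional that is about to be sampled. The coordinates that become biased are all updated exactly.

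**Random scan is stable.**

**Theorem 2 (Random scan).** *Let $p\in\mathcal P_\kappa$ with $d\ge3$. Let $q$ have finite second moment and be invariant for a random-scan sampler. Suppose that*
$$\frac1d\sum_j\mathbb E_{x\sim q}\,W_2^2\big(r_j(\cdot\mid x),p_j(\cdot\mid x)\big)\le\varepsilon^2 \tag{1}$$
*for some $0<\varepsilon\le(\log d)^{-7}$. Then*
$$W_2^2(q,p)\le C\,d\,\big(\log(1/\varepsilon)\big)^{-c}.$$

The proof is in Appendix C. The updates need not have densities, be continuous in $x$, or be compatible. In particular, the sampler of Theorem 1 has stationary bias $o(\sqrt d)$ when it is run in random order.

The proof follows a copy of the chain blurred by small Gaussian noise. Blurring changes $\nabla V$ very little in a typical coordinate. The danger is that the change concentrates on the coordinate just updated. We show that this would make the blurred values reveal the order of the updates on some time scale. The information they can carry about a random order is bounded per update, even after summing over all time scales.

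## 4 KCC-SD as a Certificate

**General targets.** With a moment bound, which can be estimated from the same auxiliary draws, $S_2$ controls the error in (1).

**Corollary 1.** *Let $p\in\mathcal P_\kappa$ with $d\ge3$, and let $q$ have finite second moment and be invariant for a random-scan sampler. Suppose that*
$$\frac1d\sum_j\mathbb E_q\int\partial_jV(u,x_{-j})^4\,r_j(du\mid x)\le M_4,\qquad S_2(q)\le\delta d,$$
*with $\delta>0$. There are $A,C,c>0$, depending only on $\kappa$ and $M_4$, such that:*

- *for the Matérn kernel, $\delta\le(\log d)^{-A}$ implies $W_2^2(q,p)\le Cd\,(\log(1/\delta))^{-c}$;*
- *for the RBF kernel, $\delta\le e^{-(\log d)^A}$ implies $W_2^2(q,p)\le Cd\,(\log\log(1/\delta))^{-c}$.*

The proof is in Appendix D. For large $d$, the sampler of Theorem 1 meets the moment condition and both thresholds. The corollary is therefore false for systematic scan.

**Faster rates.** Let $\Lambda$ be the least constant such that, for all $x,x'$,
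$$\sum_j\sup_u|\partial_jV(u,x_{-j})-\partial_jV(u,x'_{-j})|^2\le\Lambda^2|x-x'|^2 .$$
Marton (2004, Theorem 2) requires a constant of this kind to be small. We always have $\Lambda\le\kappa\sqrt d$. If $V$ is a separable function plus a quadratic form, then $\Lambda\le\kappa$.

**Proposition 1.** *Let $p\in\mathcal P_\kappa$ and $0<\varepsilon\le1$.*

*(a) Suppose every update has $W_2$ error at most $\varepsilon$ and $q_0=p$. Then systematic scan satisfies $W_2^2(q_t,p)\le C\varepsilon\sqrt d\,t$.*

*(b) Suppose $q$ has finite second moment, is invariant for random scan, and satisfies (1). Then $W_2^2(q,p)\le C(1+\Lambda)\varepsilon d$.*

The proof is also in Appendix D. By (a), errors of size $o(d^{-1/2})$ cannot move a chain started at $p$ by order $\sqrt d$ in a bounded number of sweeps. This is the sense in which Theorem 1 is sharp.

## 5 Discussion

KCC-SD computed from a sampler's own draws measures the accuracy of its updates. On well-conditioned log-concave targets, random scan turns that accuracy into accuracy of the output, and systematic scan may not.

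Our results are worst-case statements about population quantities. The target in Theorem 1 is designed to interact with the errors, and the rates in Theorem 2 and Corollary 1 are too slow for numerical use. We do not know whether Theorem 2 holds with a power of $\varepsilon$, or whether its restriction on $\varepsilon$ can be made independent of $d$.

## A Preliminary Estimates

For $p\in\mathcal P_\kappa$, the Talagrand and logarithmic Sobolev inequalities (Bakry, Gentil and Ledoux, 2014) give
$$W_2^2(\nu,p)\le2\kappa\,\mathrm{KL}(\nu\|p)\le\kappa^2\,\mathbb E_\nu|\nabla\log(\nu/p)|^2. \tag{2}$$
If $\mathrm{KL}(\nu\|p)<\infty$, then Theorem 3.1 of Ascolani, Lavenant and Zanella (2024) and the chain rule give
$$\mathrm{KL}(\nu\|p)\le\kappa^2\sum_j\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\nu_j(\cdot\mid x)\,\|\,p_j(\cdot\mid x)\big). \tag{3}$$
We also use the Donsker–Varadhan inequality
$$\mathbb E_\nu g\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^g. \tag{4}$$

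Call $U:\mathbb R\to\mathbb R$ *regular* if $\kappa^{-1}\le U''\le\kappa$ and $\int e^{-U}=1$. If $u^*$ is its minimizer, then $|U(u^*)|\le C$. The quantities $U'(u)^2$, $U(u)-U(u^*)$ and $(u-u^*)^2$ agree up to constant factors. Write $r^\sigma=r*N(0,\sigma^2)$.

**Lemma 1.** *Let $P=e^{-U}$ and $\tilde P=e^{-\tilde U}$ with $U,\tilde U$ regular. Put $w=W_2(r,P)$ and $B=\sup|U'-\tilde U'|$. For $0<\sigma\le1$,*
$$\mathrm{KL}(r^\sigma\|\tilde P)\le C(w^2/\sigma^2+\sigma^2+B^2).$$

*Proof.* Joint convexity of KL, applied to an optimal coupling, gives $\mathrm{KL}(r^\sigma\|P^\sigma)\le w^2/(2\sigma^2)$. Convexity of $U$ gives $P^\sigma/P\le\exp(\sigma^2U'^2/2)$. Since $\int U'^2\,dr^\sigma\le C(1+w^2)$, we obtain $\mathrm{KL}(r^\sigma\|P)\le C(w^2/\sigma^2+\sigma^2)$. Finally,
$$\mathrm{KL}(r^\sigma\|\tilde P)-\mathrm{KL}(r^\sigma\|P)=\int(\tilde U-U)\,dr^\sigma\le\mathrm{KL}(P\|\tilde P)+B(w+\sigma),$$
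and $\mathrm{KL}(P\|\tilde P)\le\kappa B^2/2$ by (2). ∎

**Lemma 2.** *There are $\beta\in(0,\frac12)$ and $R_0\ge1$, depending only on $\kappa$, with the following property. Let $U,\tilde U$ be regular, and put $\phi=U'-\tilde U'$ and $a=\int\min(1,|\phi|)e^{-U}$. For $R\ge R_0$,*
$$\tilde U(0)-U(0)\le e^{CR}a+2e^{-R}+C\phi(0)^2+(1-2\beta)\,\tilde U(0)\,\mathbf 1\{\tilde U(0)>R\}.$$

*Proof.* Regularity and $U'(0)^2\ge\frac12\tilde U'(0)^2-\phi(0)^2$ give $U(0)\ge c\,\tilde U(0)-C\phi(0)^2-C$. For small $\beta$ and large $R_0$, this settles the case $\tilde U(0)>R$.

It remains to treat $U(0)\le\tilde U(0)\le R$. Both minimizers then lie within $C\sqrt R$ of zero. Hence there is an interval $I=[-C\sqrt R,C\sqrt R]$ with $\int_Ie^{-\tilde U}\ge1-e^{-R}$, on which $U\le CR$ and $|\phi|\le C\sqrt R$. It follows that $\int_I|\phi|\le e^{CR}a$.

Put $\Delta=\tilde U(0)-U(0)-e^{CR}a$. Then $\tilde U-U\ge\Delta$ on $I$, so
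$$1\ge\int_Ie^{-U}\ge e^\Delta(1-e^{-R}).$$
Thus $\Delta\le2e^{-R}$. ∎

## B Systematic Scan: Proof of Theorem 1

**The code.** Let $n=\lfloor d/7\rfloor$, $n'=d-n$ and $\tau=4/\sqrt d$. Write $x=(y,z)\in\mathbb R^{n'}\times\mathbb R^n$, and let $\gamma$ be the standard normal density.

By Hoeffding's inequality, a Hamming ball of radius $n'/4$ fills at most a fraction $e^{-n'/8}<2^{-n}$ of the cube. The greedy Gilbert–Varshamov construction therefore gives words $w(s)\in\{0,\frac12\}^{n'}$, indexed by $s\in\{\pm1\}^n$, that differ pairwise in at least $n'/4$ places. Set
$$\rho_s(y)=\tau^2\sum_i\sin^2\!\big(\pi(y_i/\tau-w_i(s))\big).$$
Where two words differ, the two squared sines add to one. So
$$\rho_s+\rho_{s'}\ge\tau^2n'/4>2\qquad(s\ne s'). \tag{5}$$

**The target.** Fix three smooth functions:

- $\chi:\mathbb R\to[0,1]$, with $\chi(0)=1$ and $\chi=0$ on $[\frac12,\infty)$;
- $v:\mathbb R\to[0,1]$, with $v=0$ on $(-\infty,0]$ and $v=1$ on $[1,\infty)$;
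- $f\not\equiv0$, supported in $[1,2]$, with $|f|,|f'|\le1$ and $\int f\gamma=0$.

Define
$$Q_{s,j}(x)=\rho_s(y)+\sum_{i>j}v(-s_iz_i)^2,\qquad F(x)=\sum_s\sum_{j=1}^nf(-s_jz_j)\,\chi(Q_{s,j}(x)).$$
The term $(s,j)$ is supported in the closed set $\{-s_jz_j\in[1,2],\ Q_{s,j}\le\frac12\}$. These sets are disjoint. For different $s$ this follows from (5). For the same $s$ and $j<j'$, the condition $-s_{j'}z_{j'}\ge1$ forces $Q_{s,j}\ge1$. So $F$ agrees locally with a single term.

Each $Q=Q_{s,j}$ has the form $\sum_ig_i(x_i)^2$, with $|g_i'|$ and $|g_ig_i''|$ bounded by absolute constants. Thus $|\nabla Q|^2\le CQ$, and $\nabla^2Q$ is diagonal and bounded. Consequently $|F|\le1$ and $|\nabla F|,\|\nabla^2F\|_{\rm op}\le C_0$ for an absolute constant $C_0\ge1$. With $\theta=(1-\kappa^{-1})/C_0$, the density
$$p(x)\propto\exp\big(-|x|^2/2+\theta F(x)\big)$$
belongs to $\mathcal P_\kappa$.

**The sampler.** Each $z_j$ is updated exactly. Each $y_i$ is drawn from the grid $\tau(\mathbb Z+w_i(\operatorname{sign}z))$, with weights proportional to $\gamma$. Here $\operatorname{sign}0=1$. Since $F$ is $\tau$-periodic in $y_i$, this is the true conditional restricted to the grid.

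**Proof of (a).** We have $|\partial_jV(x)|\le|x_j|+1$, and each update is either a discrete Gaussian or has density at most $e^2\gamma$. This gives the moment bound. The exact updates have no error, so consider the update $r$ of $y_i$.

From the formula for $\rho_s$, we have $|\partial_{y_i}F|\le C\tau$, and $\partial_{y_i}F=0$ whenever $y_i\in\frac\tau2\mathbb Z$. By (2), the true conditional is within $C\tau$ of $\gamma$ in $W_2$.

Let $Z_\tau=\tau\sum_u\gamma(u)$, summed over the grid. Poisson summation gives $Z_\tau=1+O(e^{-2\pi^2/\tau^2})$. Spread each atom of $r$ uniformly over the cell of width $\tau$ centred on it. The resulting density has KL divergence $\tau^2/24-\log Z_\tau$ from $\gamma$. By (2), $W_2(r,\gamma)\le C\tau$, which proves the Wasserstein bound.

The score equals $-u$ at every grid point $u$. Hence
$$\|\mu_i\|^2=\int\Big|\frac\tau{Z_\tau}\sum_u\frac{d}{du}\big(e^{\mathrm i\omega u}\gamma(u)\big)\Big|^2\,\hat k(\omega)\,d\omega .$$
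Put $a_l=2\pi l/\tau=\pi l\sqrt d/2$. Poisson summation and Minkowski's inequality give
$$\|\mu_i\|\le\frac1{Z_\tau}\sum_{l\ne0}|a_l|\Big(\int e^{-(\omega-a_l)^2}\hat k(\omega)\,d\omega\Big)^{1/2}.$$
For the RBF kernel the integral equals $3^{-1/2}e^{-a_l^2/3}$, so $\|\mu_i\|\le C\sqrt d\,e^{-\pi^2d/24}\le Ce^{-d/3}$. For the Matérn kernel it is at most $Ca_l^{-6}$, so $\|\mu_i\|\le C/d$.

**Proof of (b).** Let $s=\operatorname{sign}z$ at the start of a sweep. After the $y$ updates, $\rho_s(y)=0$. By (5), only terms of $F$ with this $s$ contribute during the rest of the sweep.

When $z_j$ is updated, the later coordinates still have their old signs, so $Q_{s,j}=0$. Regard $F$ as a function of $u=z_j$. It equals $f(|u|)$ on $\{-s_ju\in[1,2]\}$, and it is constant on $\{s_ju\ge0\}$. Since $\int f\gamma=0$, the second region contributes nothing to the mean of $f(|u|)$. Whatever the history, the new value therefore satisfies
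$$\mathbb Ef(|z_j|)\ge e^{-\theta}\int fe^{\theta f}\gamma=e^{-\theta}\int f\,(e^{\theta f}-1)\gamma=:c_1>0.$$

The function $g(x)=n^{-1/2}\sum_jf(|z_j|)$ is 1-Lipschitz, and $\mathbb E_{q_t}g\ge c_1\sqrt n$ for $t\ge d$. Under $\gamma^{\otimes d}$ it has mean zero and variance at most one. As $p\le e^2\gamma^{\otimes d}$, we have $|\mathbb E_pg|\le e^2$. Thus
$$W_1(q_t,p)\ge c_1\sqrt n-e^2 .$$

The description above also shows that the law at the end of a sweep depends on the starting point only through $s$. The sign vectors form a finite Markov chain with positive transition probabilities. So a sweep has a unique invariant law, and the lower bound applies to it.

Finally, $\mathbb E_q\|\psi_j\|\le C(1+\mathbb E_q|x_j|)\le C$. The bounds on $S_1$ and $S_2$ now follow from (a). ∎

## C Random Scan: Proof of Theorem 2

Translate so that $\nabla V(0)=0$. Until the final step, assume only that (1) holds with $\varepsilon\le1$.

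Let $X_t$ be the chain started from $q$. Fix $\sigma\in(0,1]$ and put $Z_t=X_t+\sigma G_t$. Here $G_0$ is an independent standard Gaussian vector, and step $t$ replaces coordinate $J_t$ of $G$ by a fresh standard normal. Then $(X_t,Z_t)$ is a stationary Markov chain. Each $G_t$ is standard Gaussian and independent of the whole process $(X,J)$. Using an auxiliary process to convert transport errors into KL errors is a known device; see Altschuler and Chewi (2024).

Let $\mathcal F_t$ be the history of $(X,Z,J)$ up to time $t$. Write $\xi_t=X_{t,J_t}$ and $\zeta_t=Z_{t,J_t}$ for the new values, and abbreviate $J=J_1$. Differential entropy is denoted by $h$.

**Lemma 3 (Moments).** *We have $\mathbb E|X_0|^2\le Cd$ and $\mathbb E\zeta_t^2\le C$. For all $t$ and $m$,*
$$\mathbb E|X_{t+m}-X_t|^2+\mathbb E|Z_{t+m}-Z_t|^2\le Cm .$$

*Proof.* Let $u^*$ be the mode of $p_J(\cdot\mid X_0)$. By (1), $\mathbb E(\xi_1-u^*)^2\le C$. Comparing both $X_0$ and $X_1$ with the point $(u^*,X_{0,-J})$ gives
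$$0=\mathbb E[V(X_1)-V(X_0)]\le\frac\kappa2\,\mathbb E(\xi_1-u^*)^2-\frac1{2\kappa d}\,\mathbb E|\nabla V(X_0)|^2 .$$
Hence $\mathbb E|X_0|^2\le Cd$. Stationarity of $|X_t|^2$ gives $\mathbb E\xi_t^2=\mathbb EX_{t-1,J_t}^2=\mathbb E|X_0|^2/d\le C$. Finally,
$$|X_{t+m}-X_t|^2\le2\sum_{s=t+1}^{t+m}\big(\xi_s^2+X_{s-1,J_s}^2\big).$$
The same bounds hold for $Z$. ∎

### C.1 Information about the order

Consider the steps $1,\dots,n$. Let $N\in\mathbb N^d$ count the updates of each coordinate. Let $M\in\mathbb R^n$ list $\zeta_1,\dots,\zeta_n$, sorted by coordinate and chronologically within each coordinate. Define
$$H(n)=\tfrac1n\,h(M\mid N,\mathcal F_0).$$
In particular, $H(1)=\mathbb E\,h\big(r_J^\sigma(\cdot\mid X_0)\big)$, which is finite.

**Lemma 4 (Information budget).** *Suppose $\varepsilon\le\sigma$. Then $|H(n)|\le C$ for all $n$. If $m$ divides $n$, and $\mathbf N$ lists the count vectors of the consecutive blocks of $m$ steps, then*
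$$I(M;\mathbf N\mid N,\mathcal F_0)\le n\big(H(n)-H(m)\big).$$

*Proof.* Given $\mathbf N$, the vector $M$ is a known permutation of the analogous vectors $M_1,\dots,M_{n/m}$ for the blocks. The chain rule and further conditioning give
$$h(M\mid\mathbf N,\mathcal F_0)\ge\sum_{a=1}^{n/m}h\big(M_a\mid\mathbf N,\mathcal F_{(a-1)m}\big)=nH(m).$$
For the equality, the counts before block $a$ are $\mathcal F_{(a-1)m}$-measurable, the counts after it are independent of $\mathcal F_{am}$, and the chain is stationary and Markov. Subtracting from $h(M\mid N,\mathcal F_0)$ proves the information bound. Taking $m=1$ also gives $H(n)\ge H(1)$.

Since $\mathbb E|M|^2\le Cn$, we have $H(n)\le C$. The densities $p_j$ are bounded by $C$, so Lemma 1 with $B=0$ gives
$$-H(1)\le C+\mathbb E\,\mathrm{KL}\big(r_J^\sigma(\cdot\mid X_0)\,\|\,p_J(\cdot\mid X_0)\big)\le C.\qquad∎$$

### C.2 The gradient in the updated coordinate

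Put $\Phi_t=\nabla V(X_t)-\nabla V(Z_t)$, so that $\mathbb E|\Phi_t|^2\le\kappa^2\sigma^2d$. The next lemma is the main step. It combines a Rademacher–Menshov decomposition of time with a telescoping of entropies, in the spirit of Tao's (2016) entropy decrement argument.

**Lemma 5.** *Let $b\ge2$ be an integer, let $\sigma=b^{-5}\ge\varepsilon$, and put $L=1+\log_2d$. Then*
$$\mathbb P\big(|\Phi_{1,J}|>L/b\big)\le\frac C{\log b}+\frac{CL}b .$$

*Proof.* Let $\ell\ge0$ be the least integer with $b^\ell\ge d/b^7$. Then $\ell+1\le L$. For $t\ge1$, let $t^{(i)}$ be the least multiple of $b^i$ that is at least $t$. We have
$$\Phi_t=\sum_{i<\ell}\big(\Phi_{t^{(i)}}-\Phi_{t^{(i+1)}}\big)+\Phi_{t^{(\ell)}} .$$
Number these terms $0,\dots,\ell$. The probability that coordinate $J_t$ of term $i$ exceeds $1/b$ in absolute value is periodic in $t$. Let $\pi_i$ be its average over a period. By stationarity, it suffices to bound $\sum_{i\le\ell}\pi_i$.

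*Step 1: the last term.* Let $m=b^\ell$. For a given $t\le m$, the index $J_t$ is repeated among $J_1,\dots,J_m$ with probability at most $(m-1)/d\le1/b$. At most $b^2|\Phi_m|^2$ coordinates of $\Phi_m$ exceed $1/b$ in absolute value. So
$$\pi_\ell\le\frac1b+\frac{b^2\kappa^2\sigma^2d}m\le\frac Cb .$$

*Step 2: reduction to blurred values.* Fix $i<\ell$, and put $m=b^i$ and $n=b^6m$. Then $n\le d/b$. Use the notation of Lemma 4.

For $t\le n$, let $\hat X_t$ agree with $Z_t$ on the coordinates updated by time $t$, and with $X_0$ on the others. Then $\mathbb E|\hat X_t-X_t|^2\le\sigma^2n$. Put $\hat\Phi_t=\nabla V(\hat X_t)-\nabla V(Z_t)$. For $T\in\{m,2m,\dots,n\}$, define
$$\Psi_T=\Phi_T-\Phi_{T^{(i+1)}},\qquad\hat\Psi_T=\hat\Phi_T-\hat\Phi_{T^{(i+1)}} .$$
The Lipschitz bound on $\nabla V$ and Lemma 3 give
$$\mathbb E|\Psi_T-\hat\Psi_T|^2\le Cmb^{-4},\qquad\mathbb E|\hat\Psi_T|^2\le Cmb. \tag{6}$$

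Let $A_T=\{j:N_j=1,\ |\hat\Psi_{T,j}|>1/(2b)\}$, replaced by the empty set if it has more than $mb^4$ elements. Put
$$Y=\sum_{t\le n}\mathbf 1\{J_t\in A_{t^{(i)}}\}.$$
Take $t\le n$ and $T=t^{(i)}$. If $|\Psi_{T,J_t}|>1/b$ but $J_t\notin A_T$, then one of three things happens.

- We have $N_{J_t}>1$. This has probability at most $n/d\le1/b$.
- The set $A_T$ was emptied. By (6) and Markov's inequality, this has probability at most $C/b$.
- We have $N_{J_t}=1$ and $|(\Psi_T-\hat\Psi_T)_{J_t}|>1/(2b)$. By (6), the expected number of such $t$ in each block is at most $Cmb^{-2}$.

Therefore
$$\pi_i\le\mathbb EY/n+C/b. \tag{7}$$

*Step 3: reshuffling the order.* The vectors $\hat X_T$ and $Z_T$ are determined by $(X_0,Z_0,N,M)$ and the counts of the blocks after $T$. Indeed, subtracting those counts from $N$ shows which entry of $M$ is current for each coordinate. The same data determine $\hat X$ and $Z$ at time $T^{(i+1)}\ge T$, and hence determine $A_T$. In particular, $Y$ is a function of $(X_0,Z_0,M,\mathbf N)$.

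Define a second law $\tilde{\mathbb P}$ as follows. Keep the law of $(X_0,Z_0,N,M)$, and redraw $(J_1,\dots,J_n)$ uniformly among the sequences with count vector $N$. Compute $A_T$ and $Y$ by the same functions as before. Under $\mathbb P$, the sequence is also uniform given $(N,\mathcal F_0)$. So the KL divergence between the two laws of $(X_0,Z_0,M,\mathbf N)$ equals $I(M;\mathbf N\mid N,\mathcal F_0)$.

Under $\tilde{\mathbb P}$, condition on $(X_0,Z_0,N,M)$ and reveal the indices backwards in time. Given $J_{t+1},\dots,J_n$, the set $A_{t^{(i)}}$ is known, and $J_t$ is a uniform draw from a multiset of size $t$. Each element of $A_{t^{(i)}}$ occurs at most once in that multiset. Hence $J_t\in A_{t^{(i)}}$ with conditional probability at most $mb^4/t$. Since $mb^5=n/b$,
$$\tilde{\mathbb E}\,b^Y\le\prod_{t=1}^n\Big(1+\frac{n/b}t\Big)=\binom{n+n/b}{n/b}\le\big(e(b+1)\big)^{n/b}.$$

Apply (4) with $g=Y\log b$. With Lemma 4 and (7), this gives
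$$\pi_i\le\frac{H(b^{i+6})-H(b^i)}{\log b}+\frac Cb .$$
The sum of the numerators over $i<\ell$ telescopes to at most $12\sup_n|H(n)|\le C$. ∎

### C.3 Entropy balance

Let $\nu$ be the law of $Z_0$, and put $\Gamma_j(x)=-\log p_j(x_j\mid x)$. Define
$$D=\frac1d\sum_j\mathbb E_\nu\,\mathrm{KL}(\nu_j\|p_j)=\mathbb E\,\Gamma_J(Z_0)-h(Z_{0,J}\mid Z_{0,-J},J).$$
These quantities and $\mathrm{KL}(\nu\|p)$ are finite, because $\nu$ is a Gaussian convolution with finite second moment. By (2) and (3),
$$W_2^2(q,p)\le Cd\,(\sigma^2+D). \tag{8}$$

We now use the stationarity argument of Lin, Smith and Zhao (2026), applied to the blurred chain:
$$h(Z_0)=h(Z_1)\ge h(Z_1\mid J)\ge h(Z_{0,-J}\mid J)+H(1).$$
Since $J$ is independent of $Z_0$, this yields
$$D\le\mathbb E\,\Gamma_J(Z_0)-H(1). \tag{9}$$
Both (8) and (9) hold for every $\sigma\in(0,1]$.

**Proof of Theorem 2.** Lemma 3 gives $W_2^2(q,p)\le Cd$, so we may assume that $\varepsilon$ is smaller than a constant depending on $\kappa$. Take
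$$b=\lfloor\varepsilon^{-1/6}\rfloor,\qquad\sigma=b^{-5},\qquad\alpha=1/\log(1/\varepsilon).$$
Then $\varepsilon/\sigma\le1/b$. The hypothesis $\varepsilon\le(\log d)^{-7}$ gives $L/b\le C\varepsilon^{1/42}$. By Lemma 5,
$$\mathbb E\min(1,|\Phi_{1,J}|)\le C\alpha. \tag{10}$$

Lemma 1 with $B=0$ gives $\mathbb E[-\log p_J(\zeta_1\mid X_0)]-H(1)\le C\alpha$. By Jensen's inequality, the expectation here is at least $\mathbb E\,\Gamma_J(X_1)$. Also, $\Gamma_J(X_1)-\Gamma_J(X_0)=V(X_1)-V(X_0)$ has mean zero. So (9) becomes
$$D\le C\alpha+\mathbb E\big[\Gamma_J(Z_0)-\Gamma_J(X_0)\big]. \tag{11}$$

Apply Lemma 2 to the regular functions $U(s)=\Gamma_J(X_0+se_J)$ and $\tilde U(s)=\Gamma_J(Z_0+se_J)$. We bound the expectations of its three random terms.

First, $\phi(0)=\Phi_{0,J}$ and $J$ is independent of $\Phi_0$. So $\mathbb E\phi(0)^2\le\kappa^2\sigma^2\le C\alpha$.

Second, at $s=\xi_1-X_{0,J}$ we have $|\phi(s)-\Phi_{1,J}|\le\kappa\sigma|G_{1,J}-G_{0,J}|$. Given $(\mathcal F_0,J)$, the $W_2$ distance from the law of this $s$ to $e^{-U}$ is the update error. Since $\phi$ is $\kappa$-Lipschitz, (1) and (10) give
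$$\mathbb Ea\le C(\alpha+\sigma+\varepsilon)\le C\alpha .$$

Third, apply (4) to $\nu_J$ and $p_J$, conditionally on $(J,Z_{0,-J})$. Every regular $U$ satisfies $\int_{\{U>R\}}e^{-\beta U}\le Ce^{-\beta R/2}$. Hence
$$(1-\beta)\,\mathbb E\big[\Gamma_J(Z_0)\,\mathbf 1\{\Gamma_J(Z_0)>R\}\big]\le D+Ce^{-\beta R/2}.$$

Since $1-2\beta\le(1-\beta)^2$, inserting these bounds in (11) gives
$$D\le C\alpha e^{CR}+Ce^{-\beta R/2}+(1-\beta)D .$$
Choose $R$ to be a small multiple of $\log(1/\alpha)$. Then $D\le C\alpha^c$, and (8) completes the proof. ∎

## D Proofs for Section 4

**Proof of Corollary 1.** We approximate a solution of the Stein equation within the RKHS, following the approach of Gorham and Mackey (2017).

Fix one update $r$, with target $P=e^{-U}$ and embedding $\mu$. Translate the mode to zero, and write $\mathcal Af=f'-U'f$ and $m_2=1+\int u^2\,dr$. Let $g$ be 1-Lipschitz with $\int g\,dP=0$, so that $|g(u)|\le C+|u|$. The function
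$$f(u)=e^{U(u)}\int_{-\infty}^uge^{-U}=-e^{U(u)}\int_u^\infty ge^{-U}$$
solves $\mathcal Af=g$. For $u,t\ge0$ we have $U(u+t)-U(u)\ge(ut+t^2/2)/\kappa$, and symmetrically on the left. Hence $|f|\le C$. The equation then gives $|f'|\le C(1+|u|)$ and $|f''|\le C(1+u^2)$ almost everywhere.

Let $R,K\ge1$. Multiply $f$ by a smooth cutoff that equals one on $[-R,R]$ and vanishes outside $[-2R,2R]$. The result $f_R$ has Sobolev norm $\|f_R\|_{H^2}\le CR^3$ and satisfies $|\mathcal Af_R-g|\le Cu^2/R$.

Next, restrict the Fourier transform of $f_R$ to $[-K,K]$. The resulting function has RKHS norm at most $CR^3\hat k(K)^{-1/2}$. By Cauchy–Schwarz, it and its derivative are uniformly within $CR^3K^{-1/2}$ of $f_R$ and $f_R'$. Taking the supremum over $g$,
$$W_1(r,P)\le CR^3\big(\|\mu\|\,\hat k(K)^{-1/2}+m_2K^{-1/2}\big)+Cm_2/R .$$

Set $R=K^{1/8}$, and average over $j$ and $x\sim q$. If $\delta\le\hat k(K)/K$, the mean $W_1$ error is at most $CK^{-1/8}$. Let $\Delta$ be the displacement in the monotone coupling. The moment hypothesis gives $\mathbb E\Delta^4\le C$, so by Hölder's inequality
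$$\mathbb E\Delta^2\le(\mathbb E|\Delta|)^{2/3}(\mathbb E\Delta^4)^{1/3}\le CK^{-1/12}.$$
Thus (1) holds with $\varepsilon=CK^{-1/24}$.

Take $K=c\,\delta^{-1/7}$ for the Matérn kernel and $K=\sqrt{\log(1/\delta)}$ for the RBF kernel. For $A$ large enough, the stated thresholds ensure that $K\ge1$, $\delta\le\hat k(K)/K$ and $\varepsilon\le(\log d)^{-7}$. Theorem 2 gives the result. ∎

**Proof of Proposition 1.** (a) Define $Z_t=X_t+\sigma G_t$ as in Appendix C, now with systematic scan, and let $\nu_t$ be its law. The chain rule and convexity of KL give
$$\mathrm{KL}(\nu_t\|p)\le\mathrm{KL}(\nu_{t-1}\|p)+\mathbb E\,\mathrm{KL}\big(r_{J_t}^\sigma(\cdot\mid X_{t-1})\,\|\,p_{J_t}(\cdot\mid Z_{t-1})\big).$$
Apply Lemma 1 with $B\le\kappa|X_{t-1}-Z_{t-1}|$. The last term is then at most $C(\varepsilon^2/\sigma^2+\sigma^2d)$. Since $h(Z_0)\ge h(X_0)$, we also have $\mathrm{KL}(\nu_0\|p)\le\kappa\sigma^2d/2$. Take $\sigma^2=\varepsilon/\sqrt d$, and conclude from (2) and $W_2^2(q_t,\nu_t)\le\sigma^2d$.

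(b) Stationarity of $V(Z_t)$ gives $\mathbb E\,\Gamma_J(Z_0)=\mathbb E\,\Gamma_J(Z_1)$. So (9) reads
$$D\le\mathbb E\,\mathrm{KL}\big(r_J^\sigma(\cdot\mid X_0)\,\|\,p_J(\cdot\mid Z_0)\big).$$
Because $J$ is uniform, Lemma 1 now applies with $\mathbb EB^2\le\Lambda^2\sigma^2$. Take $\sigma^2=\varepsilon/(1+\Lambda)$ and use (8). ∎
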